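# Contractivity of Iterative Thresholding and K residual Means without a coefficient gap, under Gaussian smoothing

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Sparse models underlie many methods for denoising and restoring signals. They assume that each signal $y\in\mathbb R^d$ is close to a combination of a few unit norm columns, or atoms, of a dictionary $\Phi=(\phi_1,\dots,\phi_K)$.

In practice $\Phi$ has to be learned from examples, usually by alternating between sparse approximation and a dictionary update. For one such algorithm, Iterative Thresholding and K residual Means (ITKrM), Schnass proved local convergence, [1]. Pali, Schnass and Steinicke showed that one iteration contracts on a much larger region, [2], [3], and Ruetz and Schnass proved convergence from a comparable region for the algorithms MOD and ODL, [4]. Like [5], these results need a gap between the coefficients the algorithm keeps and those it discards, which excludes even Gaussian coefficients. The local analysis in [6] needs no gap, but it uses $\ell_1$-minimisation, a sparsity level $s\lesssim d^{1/6}$ and an initial distance $O(1/s^2)$. An extension to inaccurately known sparsity levels is the goal formulated in [2].

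Here we remove the gap from the main theorem of [2] and iterate the resulting contraction. We keep incoherent, well-conditioned dictionaries and a diagonally dominant or nearby initialisation, and we use fresh signals in each iteration. In place of the gap we need three things: the retained coefficients exceed the interference and the noise, the coefficients show some decay, and the coefficients or the noise have a sufficient Gaussian component. For Gaussian coefficients and very incoherent tight frames, this allows sparsity levels up to $d/\mathrm{polylog}$, underestimated by a constant factor. The final error is then of order $s/d$, up to logarithms and sampling error. Without a gap or a Gaussian component, we show that the worst case error after one step has order $s/\sqrt d$, even for initialisations arbitrarily close to $\Phi$.

## II. Dictionary learning via ITKrM

Let $3\le d\le K$. We write $\|\cdot\|$ for Euclidean and operator norms, $D_v$ for the diagonal matrix with diagonal $v$, and $P(\cdot)$ for the orthogonal projection onto a column span.

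One iteration of ITKrM takes a dictionary $\Psi$, a parameter $S$ and signals $y_1,\dots,y_N$. It finds the set $I_n$ of the $S$ largest responses $|\langle\psi_k,y_n\rangle|$, with ties broken by index, and computes
$$\hat\psi_k=\frac1N\sum_{n:\,k\in I_n}\operatorname{sign}(\langle\psi_k,y_n\rangle)\,\big[\mathbb I-P(\Psi_{I_n})+P(\psi_k)\big]y_n .$$
The output $\bar\Psi$ has atoms $\bar\psi_k=\hat\psi_k/\|\hat\psi_k\|$.

Our signals are independent copies of
$$y=\Phi x+r,\qquad x_i=c(p(i))\,(\bar\lambda\sigma_i+\lambda g_i),\qquad \bar\lambda=\sqrt{1-\lambda^2}. \tag{1}$$
The sequence $c$ is non-negative, non-increasing and possibly random. The permutation $p$ is uniform, $\sigma$ is a Rademacher sequence, $g$ is standard Gaussian and $r\sim\mathcal N(0,\rho^2\mathbb I)$. All five are independent, $\lambda\in[0,1]$ and $\rho\ge0$. The choice $\lambda=0$ gives the coefficient model of [2], while $\lambda=1$ gives Gaussian coefficients with arbitrary scales.

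Having fixed the order and signs of the atoms, we set
$$d(\Psi,\Phi)=\max_k\|\psi_k-\phi_k\|,\qquad \alpha_k=\langle\psi_k,\phi_k\rangle,\qquad \ell=\log(NK).$$
The extreme values of $\alpha_k$ are $\alpha_{\min}$ and $\alpha_{\max}$. The coherence is $\mu(\Psi)=\max_{j\ne k}|\langle\psi_j,\psi_k\rangle|$ and the cross-coherence is $\hat\mu=\max_{j\neq k}|\langle\psi_j,\phi_k\rangle|$.

The proofs in [1]–[4] replace the thresholded support by the generating one, which is independent of the signs, and charge an error whenever the two differ. Without a gap they may differ for every signal. Moreover, the signs then influence which atoms are selected, so they no longer cancel automatically in the residual.

We therefore condition on the sign-corrected responses $\sigma_i\langle\psi_i,y\rangle$ of all atoms that compete for selection. This fixes the thresholded support and all projections. With a Gaussian component, the conditional law of $\sigma$ is an Ising model whose interaction matrix has small operator norm. An argument of Bauerschmidt and Bodineau, [7], shows that such signs are almost uncorrelated, which restores the cancellation. As in [2] we count errors atom by atom, and as in [4] we track an operator norm in order to iterate.

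## III. Contraction of ITKrM

We start with noiseless signals that have $s$ standard Gaussian coefficients on a uniformly random support. Throughout, $C$ and the constants in $\lesssim,\gtrsim$ are absolute.

**Theorem III.1.** *In (1) let $\lambda=1$, $\rho=0$, and $c(i)=1$ for $i\le s$, $c(i)=0$ otherwise. Let $s\ge400\ell$ and $s/10\le S\le 9s/10$. Assume that $0<\alpha_{\max}\le2\alpha_{\min}$ and*
$$\max\{\mu(\Phi),\mu(\Psi),\hat\mu\}\lesssim\frac{\alpha_{\min}}{\ell^{7/2}},\qquad \max\{\|\Phi\|^2,\|\Psi\|^2\}\lesssim\frac{\alpha_{\min}^2K}{s\,\ell^6},\qquad N\gtrsim\frac{K\ell^9}{\alpha_{\min}^2}.$$
*Then, except with probability $Ct/(NK)$, the result $\Psi_t$ of $t$ iterations of ITKrM, each on $N$ fresh signals, satisfies*
$$d(\Psi_t,\Phi)\le3\cdot2^{-t}+C\Big(\ell^{7/2}\mu(\Phi)^2+\ell^{5/2}\,\frac{s\|\Phi\|^2}{K}+\ell\sqrt{K/N}\Big).$$

Here thresholding never returns the generating support, and the non-zero coefficients are not bounded away from zero.

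For the general statement let $c_0>0$ be a sufficiently small absolute constant, $\Lambda=1+\lambda\sqrt\ell$, and $x_{(j)}$ the $j$-th largest of the $|x_i|$. We assume that the following hold for an integer $s$ with $S\le s<K$ and for some $\tau,\nu\in(0,1]$, $q\in[0,1)$ and $0<\alpha\le(1-q)/2$.

- **(S1) Compressibility.** Almost surely $c(1)\le1$, $\ c(s+1)\le c_0\alpha\tau/\Lambda$ and $\sum_{i>s}c(i)^2\le s$.
- **(S2) Level.** $\mathbb P(x_{(S)}\ge\tau)\ge1-e^{-2\ell}$.
- **(S3) Decay.** The expected number of indices $i$ with $|x_i|\ge\tau$ and $q|x_i|\ge x_{(S+1)}$ is at least $\nu s$.

The algorithm knows none of these parameters. For $S=s$ the conditions describe a gap. For $S<s$ they allow $x_{(S+1)}=x_{(S)}$.

We call $\Psi$ **$(\alpha,\theta)$-admissible** if
$$\alpha_{\min}-q\,\alpha_{\max}\ge\alpha,\qquad \|\Psi\|^2\le\frac{\theta^2K}{s\ell},$$
and at least one of the following holds:
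$$\text{1) }\ d(\Psi,\Phi)\le\theta/\sqrt\ell,\qquad\qquad\text{2) }\ \max\{\mu(\Psi),\hat\mu\}\le\theta/\ell .$$
Finally, set
$$\theta_\Phi=\max\Big\{\ell\mu(\Phi),\|\Phi\|\sqrt{\tfrac{s\ell}K}\Big\},\quad \gamma=\frac{\Lambda}{\nu\tau},\quad R^2=s+\ell+d\rho^2,\quad \eta=\gamma R\sqrt{\frac{\ell K}{sN}} .$$
The **smoothing level** is $\kappa=\rho+\lambda\alpha\tau/\Lambda$ if $S<s$, and $\kappa=\infty$ if $S=s$.

**Theorem III.2.** *Let the signals follow (1) with (S1)–(S3). Let $\Psi$ be independent of them and $(\alpha,\theta)$-admissible, where*
$$\theta\ge16\,\theta_\Phi,\qquad \gamma(\theta+\rho\sqrt\ell)\le c_0\alpha,\qquad\eta\le c_0. \tag{2}$$
*Then the following hold except with probability $C/(NK)$.*

*(a) We have $d(\bar\Psi,\Phi)\le C\big(\gamma\theta R/\sqrt\ell+\gamma\rho+\eta\big)$.*

*(b) If also*
$$\gamma\,\ell^{3/2}\theta\le c_0\kappa, \tag{3}$$
*then*
$$d(\bar\Psi,\Phi)\le\tfrac14\,d(\Psi,\Phi)+C\big(\gamma\sqrt\ell\,\theta^2/\kappa+\eta\big).$$

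*(c) If (3) holds and $\eta\le c_0\theta/\ell$, then $\bar\Psi$ is $\big(\frac{1-q}2,\frac\theta2\big)$-admissible.*

**Corollary III.3.** *Under the assumptions of (c), let $\kappa'\geq\kappa$ be the smoothing level for $\alpha=(1-q)/2$. Except with probability $Ct/(NK)$, after $t$ iterations on fresh batches*
$$d(\Psi_t,\Phi)\le3\cdot2^{-t}+C\big(\gamma\sqrt\ell\,\theta_\Phi^2/\kappa'+\eta\big).$$

For the balanced, noiseless, exactly $S$-sparse signals of [2, Theorem III.1] we have $q=0$, $\gamma=1$ and $\kappa=\infty$. Cases 1) and 2) then correspond to the two cases there. The differences are that $\ell$ replaces $\log K$ and that, as in [4], the coherences and norms of both dictionaries are measured against $\alpha_{\min}$.

The new regime is $S<s$. For example, let $\lambda=0$ and take any sequence with (S1), $c(S)\ge\tau$ and $c(S+1)\le q\,c(j)$ for some $\nu s\le j\le S$. It may have a plateau of any admissible width around $S$. Condition (3) and the middle condition in (2) hold whenever
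$$\gamma\ell^{3/2}\theta/c_0\le\rho\le c_0\alpha/(2\gamma\sqrt\ell).$$
Noiseless signals of this kind are therefore covered after adding Gaussian noise to them. The next result shows that some smoothing is needed in general.

**Proposition III.4.** *Let $\Phi=\mathbb I_K$, $\lambda=\rho=0$, $1\le T\le S/2$ and $S+T<K$. Let $c(i)$ equal $1$ for $i\le S-T$, equal $1/2$ for $S-T<i\le S+T$, and vanish otherwise. For $0<\epsilon<1/4$ set*
$$\psi_1=e_1,\qquad\psi_j=(e_j+\epsilon e_1)/\sqrt{1+\epsilon^2}\quad(j\ge2).$$
*Then $d(\Psi,\Phi)\le\epsilon$, but the angle between $\mathbb E\hat\psi_1$ and $\phi_1$ is at least $\arctan\big(T/(16\sqrt K)\big)$.*

These signals satisfy $c(S+T+1)/c(S-T)=0$, so they belong to the model proposed in [2]. For $T\gg\sqrt K$ an arbitrarily small perturbation makes the expected update of a correct atom almost orthogonal to it.

For $\ell\le s=S+T\lesssim K/\ell$, small $\epsilon$ and $\eta\le c_0$, part (a) applies to this example with $\tau=q=1/2$, $\nu=1/3$, $\alpha=1/4$ and $\theta=16\theta_\Phi$. It gives the bound $C(s/\sqrt K+\eta)$. Taking $T=S/2$ shows that the order of its first term cannot be improved for $s\le\sqrt K$.

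Some link between the decay and $\alpha_{\min}/\alpha_{\max}$ is needed as well. Keep $\Phi=\mathbb I_K$ and $\lambda=\rho=0$, fix any $c$, and let $\psi_j=e_j$ for $j\ge2$. Let $\psi_1$ have first entry $\alpha_1>0$ and equal remaining entries. If $\alpha_1c(1)+\|c\|_1/\sqrt{K-1}<c(S+1)$, then $S$ other atoms always have larger responses, and $\psi_1$ is never selected.

## IV. Conclusion

Under the conditions above, Gaussian smoothing can replace the coefficient gap in the analysis of ITKrM. The contraction can be iterated, and for well-conditioned dictionaries it holds at sparsity levels that are linear in $d$ up to logarithms. Without smoothing, the extension envisaged in [2] fails in general for plateaus wider than $\sqrt d$.

We have not optimised the logarithms and do not claim that the error bound in Corollary III.3 is sharp. Overestimated sparsity levels, for which (S2) fails, and non-Gaussian smoothing are not covered.

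## Appendix: Proofs

The constants in $\lesssim$ and $O(\cdot)$ do not depend on $c_0$, which is chosen last. For matrices, $O(\cdot)$ refers to the operator norm. Put
$$\beta=\theta/\sqrt\ell,\qquad B=\beta^2K/s,\qquad\delta=\ell\theta/\kappa,\qquad A=\Psi^\star\Phi,\qquad D_\alpha=\operatorname{diag}(\alpha_k).$$
The quantity $\delta$ is used only under (3), which says $\gamma\sqrt\ell\,\delta\le c_0$. We have $1\le\|\Psi\|\le\sqrt B$, $\|\Phi\|\le\sqrt B/16$ and $\mu(\Phi)\le\theta/(16\ell)$.

Let $a_i=c(p(i))$ and $U=p^{-1}(\{1,\dots,s\})$. Define $\omega_i=1$ on $U$ and $\omega_i=a_i$ elsewhere. Then $a_i\le\omega_i\le1$ and $\|\omega\|^2\le2s$.

### A. Tools

We use four standard inequalities in the following forms.

**(T1)** [8, Theorem 2.2]. Let $X_1,\dots,X_M$ be positive semidefinite, of size at most $K$ and norm at most $b_0$. Draw $n$ of them without replacement. For $t\ge e^2\frac nM\|\sum_iX_i\|$, their sum has norm above $t$ with probability at most $Ke^{-t/b_0}$.

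**(T2)** [9, Theorem 1.6]. Let $G$ be a random matrix with at most $K$ rows and columns, $\|G\|\le b_0$ and $\|\mathbb EGG^\star\|,\|\mathbb EG^\star G\|\le v_0$. Except with probability $e^{-2\ell}$, the mean of $N$ independent copies is $\mathbb EG+O(\sqrt{v_0\ell/N}+b_0\ell/N)$.

**(T3)** [10]. If $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{\|v\|^2/2}$ for all $v$, then $\|M\zeta\|\le\|M\|_F+\sqrt{2t}\,\|M\|$ except with probability $e^{-t}$.

**(T4)** [11]. For a density $e^{-V}$ with $\nabla^2V\succeq b_0\mathbb I$, $b_0>0$, we have $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2/b_0$.

The first lemma is a weighted form of the decoupling argument for random submatrices, [12], [13].

**Lemma A.1.** *(i) Let $X_i$ be as in (T1), with $M\ge K/3$. Let $\tilde\omega$ be a uniformly permuted sequence in $[0,1]^M$ with $\|\tilde\omega\|^2\le2s$. Then $\|\sum_i\tilde\omega_i^2X_i\|$ has $L^\ell$-norm $O(\frac sK\|\sum_iX_i\|+\ell b_0)$.*

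*(ii) Let $H\in\mathbb R^{K\times K}$ have zero diagonal, entries of modulus at most $\theta/\ell$, rows and columns of norm at most $\sqrt B$, and $\|H\|\le2B$. Except with probability $O(e^{-2\ell})$,*
$$\|D_\omega HD_\omega\|\lesssim\theta,\qquad\max_j\|e_j^\star HD_\omega\|\lesssim\beta .$$

*Proof.* (i) Integrating (T1) shows that the norm of a sum of $n$ sampled matrices has $L^\ell$-norm $O(\frac nM\|\sum X_i\|+\ell b_0)$. Let $w_1\ge\dots\ge w_M$ be the sorted weights and $w_{M+1}=0$. The weighted sum is a combination of such sums with coefficients $w_n^2-w_{n+1}^2\ge0$. These add up to at most $1$, and $\sum_nn(w_n^2-w_{n+1}^2)\le2s$. Minkowski's inequality gives the claim.

(ii) Condition on $c$. By the scalar case of (i), each $\|e_j^\star HD_\omega\|^2$ has $L^\ell$-norm $O(sB/K+\theta^2/\ell)=O(\beta^2)$. The maximum over $j$ costs a factor $K^{1/\ell}\le e$.

Let $J$ be an independent uniform set of size $\lfloor K/2\rfloor$. Keeping only the block $H_{J,J^c}$ and averaging over $J$ gives $H$ times a constant of at least $1/4$. By convexity it suffices to bound the weighted block for fixed $J$. Given $p(J)$, the weights on $J$ and on $J^c$ are permuted independently.

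Put $H'=H_{J,J^c}D_{\omega_{J^c}}$. Part (i), applied to the outer products of the columns, bounds $\|H'\|^2$ in $L^\ell$ by $O(sB^2/K+\ell B)$. Given $H'$, the same argument for the rows bounds $\|D_{\omega_J}H'\|^2$ in $L^\ell$ by a multiple of
$$\tfrac sK\|H'\|^2+\ell\max_j\|e_j^\star H'\|^2 .$$
This has $L^\ell$-norm $O(\beta^4+\ell\beta^2)=O(\theta^2)$. Markov's inequality finishes the proof. ∎

The second lemma uses the Hubbard–Stratonovich transform and follows the idea of [7].

**Lemma A.2.** *Let $\sigma\in\{\pm1\}^K$ have law proportional to $\exp(\sigma^\star J\sigma/2)$, with $J$ symmetric and $\|J\|\le1/4$. Then $\|\mathbb E\sigma\sigma^\star-\mathbb I\|\le4\|J\|$.*

*Proof.* Let $Z=(J+\|J\|\mathbb I)^{1/2}$. Give $(\sigma,z)$ the joint density proportional to $\exp(-\|z\|^2/2+\langle Zz,\sigma\rangle)$, which has the required $\sigma$-marginal. Given $z$, the signs are independent with mean vector $m=\tanh(Zz)$.

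The marginal of $z$ is symmetric, so $\mathbb Em=0$. Its potential $\|z\|^2/2-\sum_i\log\cosh(Zz)_i$ has Hessian at least $\mathbb I-Z^2\succeq\mathbb I/2$. Applying (T4) to $\langle v,m\rangle$ gives $\|\mathbb Emm^\star\|\le2\|Z\|^2\le4\|J\|$. Finally, $\mathbb E\sigma\sigma^\star-\mathbb I$ equals $\mathbb Emm^\star$ minus its diagonal. Both matrices are positive semidefinite with norm at most $4\|J\|$, which gives the claim. ∎

### B. Typical signals

For one signal let $u=\Psi^\star y$, let $I$ be the thresholded support, and put $f_k=\operatorname{sign}(u_k)1_{k\in I}$. From now on $H=A-D_\alpha$.

Let $\mathcal E_0$ be the event, depending only on $(c,p)$, that
$$\|D_\omega(\Phi^\star\Phi-\mathbb I)D_\omega\|+\|D_\omega(\Psi^\star\Psi-\mathbb I)D_\omega\|+\|D_\omega HD_\omega\|\lesssim\theta,\qquad\max_j\|e_j^\star HD_\omega\|\lesssim\beta. \tag{4}$$
On $\mathcal E_0$ we have $\|\Phi D_\omega\|,\|\Psi D_\omega\|\le2$, and $\Psi_U^\star\Psi_U\succeq\mathbb I/4$.

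Let $\mathcal E\subset\mathcal E_0$ be the event that in addition
$$x_{(S)}\ge\tau,\quad\|g\|_\infty\lesssim\sqrt\ell,\quad\|\Psi^\star r\|_\infty\lesssim\rho\sqrt\ell,\quad\|Hx\|_\infty\lesssim\theta,\quad\|y\|\lesssim R. \tag{5}$$
On $\mathcal E$ we have $|x_i|\le C_1\Lambda a_i$ for an absolute constant $C_1$. The set of competing atoms is
$$L=\{i:\alpha_ia_i\ge\alpha\tau/(4C_1\Lambda)\}.$$
It depends only on $(c,p)$, and $L\subset U$ by (S1).

**Lemma A.3.** *With suitable constants in (4) and (5), $\mathbb P(\mathcal E^c)\lesssim e^{-2\ell}$. On $\mathcal E$ we have $I\subset L$ and $f_kx_k=|x_k|1_{k\in I}$. Moreover,*
$$\mathbb E[1_{\mathcal E}f_kx_k]\ge\nu\tau s/K-O(e^{-2\ell}). \tag{6}$$

*Proof.* Lemma A.1(ii) always applies to $\Phi^\star\Phi-\mathbb I$. In case 2) it also applies to $\Psi^\star\Psi-\mathbb I$ and $H$, which gives (4).

In case 1) put $Z=\Psi-\Phi$. Its columns have norm at most $\beta$, and $\|Z\|\le2\sqrt B$. Lemma A.1(i) and Markov's inequality give $\|ZD_\omega\|\lesssim\theta$. Expanding $\Psi=\Phi+Z$ and using $1-\alpha_k\le\beta^2/2$ yields the operator norm bounds. The row bound follows from that for $\Phi^\star\Phi-\mathbb I$ and from $\|e_j^\star Z^\star\Phi D_\omega\|\le2\beta$.

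Given (4), the bounds in (5) follow from (S2), (T3) and a union bound.

On $\mathcal E$, condition (2) and $\gamma\ge1/\tau$ give
$$|u_i-\alpha_ix_i|=|(Hx)_i+\langle\psi_i,r\rangle|\le\alpha\tau/8\quad\text{for all }i.$$
Since $\alpha_{\min}\ge\alpha$, at least $S$ indices have $|u_i|\ge7\alpha\tau/8$. Outside $L$ we have $|u_i|\le3\alpha\tau/8$. Hence $I\subset L$, and $u_k$ and $x_k$ have the same sign for $k\in I$.

Now suppose that $|x_k|\ge\tau$ and $q|x_k|\ge x_{(S+1)}$. At most $S$ indices, including $k$, have $|x_j|>x_{(S+1)}$. Every other index satisfies
$$|u_j|\le q\alpha_{\max}|x_k|+\alpha\tau/8<\alpha_{\min}|x_k|-\alpha\tau/8\le|u_k| ,$$
so $k\in I$. By (S3) and exchangeability, the supposition has probability at least $\nu s/K$. This proves (6). ∎

### C. Conditioning on the responses

**Lemma A.4.** *Assume (3). There are a $\sigma$-field $\mathcal F$ that determines $(c,p)$, an event $\mathcal G\in\mathcal F$ with $\mathcal E\subset\mathcal G\subset\mathcal E_0$, an $\mathcal F$-measurable set $I'\subset U$, and a vector $f'\in\{0,\pm1\}^K$ supported on $I'$, such that $(I',f')=(I,f)$ on $\mathcal E$. On $\mathcal G$ they satisfy*
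$$\mathbb E[xf'^\star|\mathcal F]=D_b+D_\omega X,\qquad\mathbb E[rf'^\star|\mathcal F]=\Psi(D_{b'}+D_\omega X'), \tag{7}$$
$$\|\mathbb E[f'f'^\star|\mathcal F]\|\le2,\qquad\|\mathbb E[yy^\star|\mathcal F]\|\lesssim\Lambda^2. \tag{8}$$
*Here $D_b,D_{b'},X,X'$ have zero columns outside $I'$, the matrices $X,X'$ have zero diagonal, and*
$$\|b\|_\infty\lesssim\Lambda,\qquad\|b'\|_\infty\lesssim\rho\sqrt\ell,\qquad\|X\|+\|X'\|\lesssim\Lambda\delta .$$

*Proof.* If $S=s$, then $I=U$ on $\mathcal E$. Let $\mathcal F$ be generated by $c,p$ and all $|x_i|$. Take $I'=U$, $f'_k=\operatorname{sign}(x_k)1_{k\in U}$ and $\mathcal G=\mathcal E_0\cap\{|x_i|\le C_1\Lambda a_i\text{ for all }i\}$. Given $\mathcal F$, the signs of the non-zero $x_i$ are independent, uniform and independent of $r$. All claims follow with $b'=0$ and $X=X'=0$.

Now let $S<s$. Put $w_i=\sigma_iu_i$ for $i\in L$, and let $\mathcal F$ be generated by $(c,p,w)$. For $i\in L$ define
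$$\Delta_i=(\lambda^2\alpha_i^2a_i^2+\rho^2)^{1/2}\gtrsim\kappa,\qquad h_i=(w_i-\bar\lambda\alpha_ia_i)/\Delta_i .$$
Since $\sigma_i\Delta_ih_i=\lambda\alpha_ia_ig_i+\langle\psi_i,r\rangle+(Hx)_i$, on $\mathcal E$ we have $\|h\|_\infty\le C_2\sqrt\ell$ for an absolute constant $C_2$. Set
$$\mathcal G=\mathcal E_0\cap\{|L|\ge S\}\cap\{\|h\|_\infty\le C_2\sqrt\ell\}.$$
On $\mathcal G$ let $I'$ index the $S$ largest $|w_i|$, and elsewhere let it be empty. Put $f'=D_\chi\sigma$, where $\chi_k=\operatorname{sign}(w_k)$ on $I'$ and $\chi_k=0$ otherwise. Lemma A.3 gives $(I',f')=(I,f)$ on $\mathcal E$. We work on $\mathcal G$ from here on.

*The law of the signs.* Let $W$ be the restriction from $\mathbb R^K$ to $\mathbb R^L$. Write $r=\rho g'$, so that $\zeta=(g,g')$ is standard Gaussian. The identity $Wu=D_wW\sigma$ reads $F\zeta=M\sigma$, where
$$F=(F_1,F_2)=D_\Delta^{-1}\big(\lambda WAD_a,\ \rho\Psi_L^\star\big),\qquad M=D_\Delta^{-1}\big(D_wW-\bar\lambda WAD_a\big).$$
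By (4), $\|D_\Delta^{-1}WHD_a\|\lesssim\theta/\kappa$ and $\Psi_L^\star\Psi_L=\mathbb I+O(\theta)$. As $\kappa\le2$ and $\theta/\kappa\le c_0$, we obtain
$$F_1=\lambda D_\Delta^{-1}WD_\alpha D_a+O(\theta/\kappa),\qquad FF^\star=\mathbb I+O(\theta/\kappa),\qquad M=D_hW+O(\theta/\kappa).$$
Thus $FF^\star$ is invertible, and $Y=(FF^\star)^{-1}M$ satisfies
$$Y=D_hW+O(\sqrt\ell\,\theta/\kappa),\qquad M^\star Y=W^\star D_h^2W+O(\delta).$$

Given $(c,p,\sigma)$, the vector $w$ is Gaussian. Its density is proportional to $\exp(-\sigma^\star M^\star Y\sigma/2)$, with a normalising constant that does not depend on $\sigma$. By Bayes' rule, the law of $\sigma$ given $\mathcal F$ is proportional to the same expression. The diagonal matrix $W^\star D_h^2W$ contributes only a constant on $\{\pm1\}^K$. Lemma A.2 therefore gives
$$\Gamma:=\mathbb E[\sigma\sigma^\star|\mathcal F]=\mathbb I+O(\delta).$$

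*The moments.* Given $\mathcal F$ and $\sigma$, the vector $\zeta$ is Gaussian with mean $F^\star Y\sigma$ and covariance at most $\mathbb I$. Hence
$$\mathbb E[xf'^\star|\mathcal F]=D_a\big(\bar\lambda\mathbb I+\lambda F_1^\star Y\big)\Gamma D_\chi,\qquad\mathbb E[rf'^\star|\mathcal F]=\Psi\big(\rho^2W^\star D_\Delta^{-1}Y\big)\Gamma D_\chi .$$
The first bracket is a diagonal matrix of norm $O(\Lambda)$ plus $O(\delta)$. The second is a diagonal matrix of norm $O(\rho\sqrt\ell)$ plus $O(\rho\delta)$, and its rows vanish outside $L$.

Insert $\Gamma=\mathbb I+O(\delta)$ and move the diagonals of the error terms into $b$ and $b'$. Since $a_i\le\omega_i$, $\omega=1$ on $L$ and $\rho\sqrt\ell\le1$, this gives (7).

The first bound in (8) follows from $\|\Gamma\|\le2$. For the second, given $\mathcal F$ and $\sigma$, the mean of $y$ is an $\mathcal F$-measurable matrix of norm $O(\Lambda)$ applied to $\sigma$. Its covariance is at most $\lambda^2\Phi D_a^2\Phi^\star+\rho^2\mathbb I=O(1)$. ∎

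### D. Proof of Theorem III.2

For $k\in I$ write $P_{I,k}=P(\Psi_I)-P(\psi_k)$, which is an orthogonal projection. Let $G$ have columns $f_k(\mathbb I-P_{I,k})y$ for $k\in I$ and zero columns otherwise. Then $\hat\Psi$ is the mean of $N$ copies of $G$. Except with probability $O(Ne^{-2\ell})$ all signals lie in $\mathcal E$, so we may replace $G$ by $1_{\mathcal E}G$.

Put $m=\nu\tau s/(2K)=\Lambda s/(2\gamma K)$ and $\varepsilon_k=\|\psi_k-\phi_k\|$. The condition $\eta\le c_0$ implies $N\ge\gamma^2\ell K/c_0^2$, and hence $e^{-\ell}\lesssim c_0m$.

**Step 1: sampling.** Each column of $1_{\mathcal E}G$ has norm $O(R)$, and the $k$-th vanishes unless $k\in U$, which has probability $s/K$. By (T2) and a union bound,
$$\max_k\|(\hat\Psi-\mathbb E1_{\mathcal E}G)e_k\|\lesssim R\sqrt{\frac{s\ell}{KN}}+\frac{R\ell}N\lesssim m\eta. \tag{9}$$

Under (3) we also need the operator norm. With the residual $\tilde y=(\mathbb I-P(\Psi_I))y$ we have $G=\tilde yf^\star+\Psi D_uD_f$. On $\mathcal E$ these terms have norms $O(R\sqrt s)$ and $O(R)$. Since $\mathcal E\subset\mathcal G$ and $I'$ is $\mathcal F$-measurable, (8) gives
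$$\big\|\mathbb E1_{\mathcal E}\|\tilde y\|^2ff^\star\big\|\lesssim R^2,\qquad\big\|\mathbb E1_{\mathcal E}\|f\|^2\tilde y\tilde y^\star\big\|\lesssim s\Lambda^2 .$$
So (T2) yields
$$\|\hat\Psi-\mathbb E1_{\mathcal E}G\|\lesssim\Lambda R\sqrt{\ell/N}+R\sqrt s\,\ell/N\lesssim m\eta\sqrt{K/s}. \tag{10}$$
The total failure probability is $O(1/(NK))$.

**Step 2: averaging over supports.** For a fixed vector $v$ define
$$n_k(v)^2=\sum_{j\ne k}\omega_j^2\big(\langle\phi_j,v\rangle^2+\langle\psi_j,v\rangle^2\big).$$
For $j\ne k$ we have $\mathbb E[1_{k\in U}\omega_j^2]\le\frac sK\cdot\frac{2s}{K-1}$. Using Cauchy–Schwarz for the second bound,
$$\mathbb E[1_{k\in U}n_k(v)^2]\lesssim\frac sK\beta^2\|v\|^2,\qquad\mathbb E[1_{k\in U}n_k(v)]\lesssim\frac sK\beta\|v\|. \tag{11}$$

Let $Q_k=\mathbb I-P(\psi_k)$ and $k\in J\subset U$. The matrix $P_{J,k}$ projects onto the range of $Q_k\Psi_{J\setminus k}$. On $\mathcal E_0$ we have $\|Q_k\Psi_{J\setminus k}z\|\ge\|z\|/2$, because this vector is $\Psi_J$ applied to an extension of $z$. Thus
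$$\|P_{J,k}v\|\le2\|\Psi_{J\setminus k}^\star Q_kv\|\le2n_k(Q_kv). \tag{12}$$

**Step 3: part (a).** For $k\in I$ we have
$$Ge_k=f_kx_k\phi_k+f_k(y-x_k\phi_k)-f_kP_{I,k}y .$$
By (6), $\mathbb E[1_{\mathcal E}f_kx_k]\ge m$. Let $v$ be a unit vector. Given $(c,p)$, the second moment of $\langle v,y-x_k\phi_k\rangle$ is at most $n_k(v)^2+\rho^2$. On $\mathcal E$, (12) gives $|\langle v,P_{I,k}y\rangle|\lesssim R\,n_k(Q_kv)$.

By (11), the last two terms therefore contribute $O(\frac sK(\beta R+\rho))$ to $\mathbb E1_{\mathcal E}Ge_k$. Part (a) follows from (9) and the elementary bound
$$\big\|z/\|z\|-\phi_k\big\|\le2\|z-t\phi_k\|/t\qquad(t>0). \tag{13}$$

**Step 4: the expected update under (3).** Define $G'$ like $G$, with $(I',f')$ in place of $(I,f)$. We have $\|G'\|\le\sqrt s\|y\|$ and $\mathbb E\|y\|^2\lesssim R^2$. Cauchy–Schwarz gives
$$\|\mathbb E1_{\mathcal E}G-\mathbb E1_{\mathcal G}G'\|\lesssim\sqrt s\,Re^{-\ell},$$
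which is absorbed by the bounds in (9) and (10).

On $\mathcal G$ set $V=\Phi D_\omega X+\Psi D_\omega X'$, so that $\|V\|\lesssim\Lambda\delta$. The projections in $G'$ are $\mathcal F$-measurable and $P_{I',k}\psi_k=0$. Therefore (7) gives
$$\mathbb E[G'|\mathcal F]=\Phi D_b+\Psi D_{b'}+V-V',$$
where $V'e_k=P_{I',k}(b_k\phi_k+Ve_k)$ for $k\in I'$ and $V'e_k=0$ otherwise.

Since $X$ has zero diagonal, $m_k:=\mathbb E1_{\mathcal G}b_k$ equals $\mathbb E1_{\mathcal G}f'_kx_k$. This differs from the left side of (6) by $O(e^{-\ell})$, so $m_k\ge m$. Also $|\mathbb E1_{\mathcal G}b'_k|\lesssim\rho\sqrt\ell\,s/K$.

To bound the columns of $V-V'$, let $v$ be a unit vector. The zero diagonals of $X,X'$ and (12) give
$$|\langle v,(V-V')e_k\rangle|\lesssim1_{k\in U}\,\Lambda\Big[\delta\,n_k(v)+n_k(Q_kv)\big(n_k(Q_k\phi_k)+\delta\big)\Big].$$
As $\|Q_k\phi_k\|\le\varepsilon_k$, (11) and Cauchy–Schwarz yield
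$$\|\mathbb E1_{\mathcal G}(V-V')e_k\|\lesssim\Lambda\frac sK(\beta^2\varepsilon_k+\beta\delta). \tag{14}$$

For the operator norm put $Z=\Psi_{I'}^\star(\Phi D_b+V)_{I'}$. By (4), $Z$ is a diagonal matrix of norm $O(\Lambda)$ plus $O(\Lambda(\theta+\delta))$. The columns of $V'$ indexed by $I'$ form the matrix
$$\Psi_{I'}\big[(\Psi_{I'}^\star\Psi_{I'})^{-1}Z-\operatorname{diag}Z\big],$$
and the bracket is $O(\Lambda(\theta+\delta))$. Hence, for unit vectors $v$ and $v'$,
$$|v^\star(V-V')v'|\lesssim\Lambda(\theta+\delta)\big(\|D_\omega\Phi^\star v\|+\|D_\omega\Psi^\star v\|\big)\|v'_U\| .$$
The last two factors have second moments $O(sB/K)$ and $s/K$. Thus
$$\|\mathbb E1_{\mathcal G}(V-V')\|\lesssim\Lambda\frac sK(\theta+\delta)\sqrt B. \tag{15}$$

**Step 5: parts (b) and (c).** Combining (9), (10), (14) and (15), we can write
$$\hat\psi_k/m_k=\phi_k+\xi_k\psi_k+z_k, \tag{16}$$
where
$$|\xi_k|\lesssim\gamma\rho\sqrt\ell\le c_0\alpha,\qquad\|z_k\|\lesssim\gamma\beta^2\varepsilon_k+\gamma\beta\delta+\eta,$$
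$$\|(z_1,\dots,z_K)\|\lesssim\big(\gamma(\theta+\delta)+\eta/\beta\big)\sqrt B .$$
Applying (13) with $t=1+\xi_k$ and using $\gamma\beta^2\le c_0\alpha$ gives
$$\|\bar\psi_k-\phi_k\|\lesssim c_0\alpha\,\varepsilon_k+\gamma\beta\delta+\eta. \tag{17}$$
Since $\gamma\beta\delta=\gamma\sqrt\ell\,\theta^2/\kappa$, this proves (b).

Under the assumptions of (c), each of $\gamma\beta^2$, $\gamma\beta\delta$ and $\eta$ is at most $c_0\theta/\ell$. So $\|z_k\|\lesssim c_0\theta/\ell$, and the vectors in (16) have norm at least $3/4$. It remains to check admissibility.

- By (17), $d(\bar\Psi,\Phi)\le\alpha$. The new value of $\alpha_{\min}-q\alpha_{\max}$ is thus at least $1-\alpha^2/2-q\ge(1-q)/2$.
- By (16), $\|\bar\Psi\|\le\frac43\big(\frac1{16}+O(c_0)\big)\sqrt B\le\sqrt B/2$.
- In case 1), part (b) gives $d(\bar\Psi,\Phi)\le\theta/(4\sqrt\ell)+O(c_0\theta/\ell)\le\theta/(2\sqrt\ell)$.
- In case 2), expanding (16) shows that for $j\ne k$ both $|\langle\bar\psi_j,\bar\psi_k\rangle|$ and $|\langle\bar\psi_j,\phi_k\rangle|$ are at most $2\mu(\Phi)+O(c_0\theta/\ell)\le\theta/(2\ell)$. ∎

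### E. Proofs of Corollary III.3 and Theorem III.1

For the corollary put $\theta_t=\max\{2^{-t}\theta,\,16\theta_\Phi,\,\ell\eta/c_0\}$, so that $\theta_0=\theta$. Conditions (S1), (2), (3) and the bound on $\eta$ remain valid when $\theta$ is replaced by $\theta_t$ and $\alpha$ by $(1-q)/2$. By (c) and induction, $\Psi_t$ is $(\frac{1-q}2,\theta_t)$-admissible for $t\ge1$.

We apply (b) with smoothing level $\kappa$ at $t=0$ and $\kappa'$ afterwards. By (3), the term containing $\theta_t^2$ is at most $c_04^{-t}$ if $\theta_t=2^{-t}\theta$, and at most $\eta$ if $\theta_t=\ell\eta/c_0$. Otherwise it equals $256\gamma\sqrt\ell\,\theta_\Phi^2/\kappa'$. Hence
$$d(\Psi_{t+1},\Phi)\le\tfrac14d(\Psi_t,\Phi)+4^{-t}+O\big(\gamma\sqrt\ell\,\theta_\Phi^2/\kappa'+\eta\big).$$
Iterating and using $(2+4t)4^{-t}\le3\cdot2^{-t}$ proves the claim. ∎

For Theorem III.1 take $\tau=1/20$, $q=1/4$ and $\alpha=\alpha_{\min}/4$. Then (S1) is immediate and $\alpha_{\min}-q\alpha_{\max}\ge\alpha$. Since $\mathbb P(|g_1|<\tau)\le0.04$, Hoeffding's inequality bounds the failure probability in (S2) by $e^{-2(0.06)^2s}\le e^{-2\ell}$.

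An index counts in (S3) if its coefficient has modulus at least $8$ and fewer than $S$ others have modulus above $2$. These events are independent given $p$. As $\mathbb P(|g_1|>2)<0.05$, the second has probability at least $1/2$ by Markov's inequality. So (S3) holds with the absolute constant $\nu=\mathbb P(|g_1|\ge8)/2$.

Consequently $\gamma\asymp\sqrt\ell$, $\kappa\asymp\alpha_{\min}/\sqrt\ell$, $\kappa'\asymp1/\sqrt\ell$ and $\eta\asymp\ell\sqrt{K/N}$. Let $\theta$ be a small multiple of $\alpha_{\min}\ell^{-5/2}$. The hypotheses of Theorem III.1 then imply those of Corollary III.3, which gives the stated bound. ∎

### F. Proof of Proposition III.4

The bound on $d(\Psi,\Phi)$ is immediate. The responses are $u_1=x_1$ and $u_j=(x_j+\epsilon x_1)/\sqrt{1+\epsilon^2}$. If $x_1=0$, then $1\notin I$. If $1\in I$, then $\Psi_I$ spans the coordinates in $I$, so the signal contributes
$$|x_1|e_1+\operatorname{sign}(x_1)\sum_{j\notin I}x_je_j$$
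to the first atom. Let $\Sigma$ be the sum of the entries $j\ge2$ of this contribution, with $\Sigma=0$ if $1\notin I$.

Suppose that $x_1\ne0$. Call an index $j\ge2$ with $|x_j|=1/2$ aligned if $x_jx_1>0$, and opposed otherwise. Thresholding first takes the $S-T$ coefficients of size $1$. It fills the remaining $T$ places from the plateau, preferring aligned indices, then the index $1$ if $|x_1|=1/2$, and then opposed indices.

If $|x_1|=1/2$ and $1\in I$, all unselected plateau indices are opposed, so $\Sigma\le0$.

If $|x_1|=1$, which has probability $(S-T)/K$, the number $n$ of aligned indices is binomial with parameters $2T$ and $1/2$. Exactly $(n-T)_+$ of the $T$ unselected plateau indices are aligned, so $\Sigma=(n-T)_+-T/2$. Its conditional mean is at most $\sqrt{T/8}-T/2\le-T/8$.

Thus the component of $\mathbb E\hat\psi_1$ orthogonal to $e_1$ has norm at least $|\mathbb E\Sigma|/\sqrt K\ge(S-T)T/(8K^{3/2})$. Its component along $e_1$ is positive and at most $\mathbb E|x_1|=S/K\le2(S-T)/K$. The ratio is at least $T/(16\sqrt K)$. ∎
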